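# Complex Event Recognition over Arbitrary Structures: A Trichotomy for Skip-Till-Any-Match Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic Register Transducers let a Complex Event Recognition (CER) pattern relate several events through the predicates of an arbitrary structure. Running them produces partial matches whose number grows with the window, whereas patterns with unary predicates can be evaluated at a cost independent of the window. We determine for which structures this dependence can be removed. We consider finite relational vocabularies, count-based windows, and skip-till-any-match patterns that mark every event they test. Algorithms inspect events through finitely many unit-time tests.

Every structure falls into one of three classes.

1. If it is essentially unary, every pattern can be evaluated in time linear in the stream and the output.
2. If it is not unary, but its relations are determined by one linear order on the events, every fixed sequence pattern can be evaluated online in constant amortized time per event and per match. This holds for any number of registers and any window. Under the Exponential Time Hypothesis (ETH), no fixed polynomial in the window bounds the overhead of all patterns with Kleene star.
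3. For every other structure, under ETH, no such polynomial exists even for sequence patterns.

The algorithm for ordered events also handles repeated values, provided that the pattern does not force a tie.

**Keywords:** Complex Event Recognition, Register Automata, Sliding Windows, Permutation Patterns

## 1 Introduction

A CER engine watches a stream of events and reports each combination of recent events that satisfies a pattern. It has to read the stream and write the matches, so the best possible running time is linear in the two together. When conditions examine one event at a time, the CORE engine achieves this bound for every window size [8].

Many patterns compare events with one another. For these, Alevizos, Artikis and Paliouras [1] introduced Symbolic Regular Expressions with Memory and Output (SREMO), and compiled them into Symbolic Register Transducers (SRT). Their conditions may use the relations of any structure. Their engine keeps one run for each partial match. With a pattern of length $k$ and a window of size $w$, it can hold $\Theta(w^{k-1})$ runs on a stream that has no match at all. In their conclusions, they point out that the compact representation used by CORE relies on unary conditions and does not carry over directly.

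This leaves a basic question about the model. *Which relations between events can be offered to the user without paying for the window?* We answer it for all structures with a finite relational vocabulary, under skip-till-any-match, the strategy used in all the experiments of [1]. Beyond unary conditions there is exactly one further case, that of a single linear order.

Our contributions are the following.

- We give a deterministic online algorithm for sequence patterns that compare the values of one ordered attribute and do not force a tie. It processes $n$ events in time $O(n+Z_n)$, where $Z_n$ is the size of the output so far. The constant depends only on the pattern (Theorem 8).
- We extend the algorithm to trend patterns with Kleene star, at a cost polylogarithmic in the window and polynomial in the length of each match (Corollary 14).
- We show, under ETH, that over every structure that is neither unary nor determined by a linear order, some sequence patterns need an arbitrarily high power of $w$ per event (Theorem 17).
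- We show the same for patterns with Kleene star over every structure that is not unary (Theorems 17 and 18).

Together these give the trichotomy of Theorem 7. It classifies structures, so an individual pattern over a hard structure may still be easy.

**Example 1.** A head-and-shoulders formation consists of five prices $z_1,\dots,z_5$, not necessarily consecutive, with
$$\max(z_2,z_4)<\min(z_1,z_5)\quad\text{and}\quad \max(z_1,z_5)<z_3 .$$
For $w\ge 6$, its matches on the stream of Table 1 are $\{1,2,3,5,6\}$ and $\{1,2,4,5,6\}$. Both must be reported before the seventh event is read.

*Table 1: A stream of prices.*

| index | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| price | 30 | 21 | 45 | 50 | 24 | 33 | 18 |

Table 2 lists the recurring notation.

*Table 2: Notation.*

| Symbol | Meaning |
|---|---|
| $\mathcal M$, $\mathcal V$, $\mathcal U$ | structure, vocabulary, universe |
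| $w$, $k$, $[k]$ | window size, pattern length, $\{1,\dots,k\}$ |
| $Z_n$ | total size of the matches within the first $n$ events |
| $d_j=16^j$ | capacity of a strip on level $j$ |
| $N_j$, $W_j$ | numbers of cuts and of cells on level $j$ |
| $\kappa$ | clique size in the reductions |

## 2 Related Work

We discuss evaluation guarantees in CER, algorithms for order patterns, and lower bounds. Table 3 compares the closest algorithms.

*Table 3: Algorithms for a fixed pattern.*

| Work | Conditions | Online, with window | Cost |
|---|---|---|---|
| SRT engine [1] | arbitrary | yes | one run per partial match |
| CORE [8] | unary | yes | constant update, output-linear delay |
| Pinto, Riveros [20] | hierarchical equality joins | yes | logarithmic update, output-linear delay |
| Guillemot, Marx [14] | order | no | $O(n)$, detection only |
| Ben-Eliezer et al. [5] | order, $k\le5$ | no | $(n+Z_n)\log^{O(1)}n$ |
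| Ben-Eliezer, Even [4, Cor. 1.8] | order | no | $\tilde O(n(Z_n+1))$, randomized |
| Theorem 8 | order, no forced tie | yes | $O(n+Z_n)$ |

### 2.1 Evaluation guarantees in CER

Earlier guarantees for relational patterns restrict the shape of the pattern. Grez and Riveros [13] use a restricted automaton model with equalities and inequalities. Pinto and Riveros [20] cover hierarchical conjunctive queries. We allow every shape and restrict the structure instead. Amarilli et al. [2] take a similar view of regular constraints on the gaps between matched events, over a finite alphabet.

### 2.2 Order patterns

Guillemot and Marx [14] detect a fixed permutation pattern in linear time. They combine the Marcus–Tardos theorem [18] with dynamic programming over connected sets of rectangles. Our identity (1) is a form of their recurrence. We also rely on the supersaturated Marcus–Tardos theorem of Fishelson and Gunby [11].

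For inputs that avoid a pattern, Kozma and Opler [17] build static hierarchies of grids, and Dürr et al. [10] give an online search tree of linear total cost. Our streams are arbitrary. The hierarchy and the recurrence are maintained under insertions, and their cost is charged to matches that have already occurred.

### 2.3 Lower bounds

Permutation pattern matching is known to become W[1]-hard with a threshold [7], with prescribed classes of positions, or with a third order [14]. These results concern particular structures in our third class. Our encoding of cliques follows [6, 14]. Our use of a bounded number of monotone sequences is in the spirit of Jelínek and Kynčl [16]. Chainable structures are due to Fraïssé [12], and indiscernible sequences are a standard tool of model theory [9]. The new task is to carry out the reduction in an arbitrary structure, with relations of any arity and without event types to mark positions.

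## 3 Patterns, Structures and Evaluation

### 3.1 Patterns

Fix a structure $\mathcal M$ with universe $\mathcal U$ and a finite relational vocabulary $\mathcal V$.

**Definition 2 (Streams and types).** A *stream* is a sequence of pairwise distinct elements of $\mathcal U$, called events. The *type* of a finite stream consists of its length and the atomic $\mathcal V$-formulas that its entries satisfy. A type *occurs* in a stream if some subsequence has that type. ◀

Distinctness loses no generality. To allow repeated payloads, let $\mathcal U$ consist of pairs of a payload and a serial number, and let the relations ignore the number.

Recall from [1] that a SREMO is a regular expression whose terminals each read one event. A terminal tests a Boolean combination of atomic formulas on that event and the register contents. It may store the event in a register, and it may mark the event as part of the match.

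**Definition 3 (Patterns).** An *iterated pattern* is given by a SREMO $e$ in which every terminal marks its event. Its *matches* under window $w$ are the nonempty index sets $M$ with $\max M-\min M<w$ such that $e$ accepts the subsequence indexed by $M$. If $e$ is a concatenation of $k$ terminals, it is a *sequence pattern* of length $k$. ◀

This is skip-till-any-match, applied to every concatenation and iteration. A sequence pattern can store all its events, so it amounts to an arbitrary set of types of length $k$.

### 3.2 Evaluation

An arbitrary structure comes with no encoding of its elements, so we treat events as opaque.

**Definition 4 (Overhead).** An *algorithm* for a fixed pattern is a deterministic RAM that receives $w$ and then reads a stream. It inspects events through finitely many *tests*, each taking unit time. The tests are arbitrary relations on $\mathcal U$ and need not belong to $\mathcal V$. Before reading the next event, the algorithm reports every match ending at the current event, exactly once.

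The algorithm has *overhead* $w^c$ if it spends time $O(w^c(n+Z_n))$ on the first $n$ events, for all $w$, $n$ and all streams. It is *linear* if $c=0$. A class of patterns is *intractable* if, for every $c$, some pattern in it has no algorithm with overhead $w^c$. ◀

Constants may depend on the structure and the pattern, but never on $w$.

### 3.3 The trichotomy

**Definition 5 (Unary and chainable structures).** $\mathcal M$ is *unary* if $\mathcal U$ has a partition into finitely many classes such that the type of a finite stream depends only on the classes of its entries. $\mathcal M$ is *chainable* if $\mathcal U$ has a linear order such that the type of a finite stream depends only on the relative order of its entries. ◀

**Example 6.** Event types and thresholds give unary structures. Prices compared by $<$, with ties broken by serial number, give a chainable structure. So do betweenness and cyclic order. The following are neither unary nor chainable:

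- prices together with event types;
- two independent ordered attributes;
- equality on an infinite set of recurring identifiers.

**Theorem 7 (Trichotomy).** *Let $\mathcal M$ be a structure with a finite relational vocabulary. The intractability statements below assume ETH.*

1. *If $\mathcal M$ is unary, every iterated pattern has a linear algorithm.*
2. *If $\mathcal M$ is chainable and not unary, every sequence pattern has a linear algorithm, and iterated patterns are intractable.*
3. *If $\mathcal M$ is neither, sequence patterns are intractable.*

The first item is the guarantee of CORE, restated in this setting. The other two are proved in Sections 4 and 5.

## 4 Evaluating Patterns over Ordered Events

In this section each event $p$ has a value $\mathrm{val}(p)$ in a linear order. Values are compared in unit time, and different events may have equal values. A sequence pattern is then a set $\Sigma$ of weak orders on $[k]$.

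**Theorem 8.** *If $\Sigma$ contains at least one order without ties, it has a linear algorithm.*

We cover the events with a hierarchy of grids and build a circuit over their cells. When a grid is sparse, the next one is much smaller. When it is dense, the stream already contains enough matches to pay for it. The case $k=1$ is trivial, so assume $k\ge2$.

### 4.1 Folding the window

Divide the stream into blocks of $w$ events. Each block is processed in a *phase* with a fresh data structure. The phase begins by inserting the events of the preceding block, if there is one, in order.

The $i$-th event of the preceding block becomes a point of colour *old* with abscissa $x=2i-1$. The $i$-th event of the current block becomes a point of colour *new* with $x=2i$. Points of one colour always fit in a window. An old point $p$ and a new point $q$ do so exactly when $x(q)<x(p)$. The window has thus become a comparison, and no point is ever deleted.

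A *query* prescribes a colour for each variable in $[k]$. For each two variables, it also prescribes how their abscissae compare ($<$ or $>$) and how their values compare ($<$, $=$ or $>$). A *partial solution* on $I\subseteq[k]$ assigns points to $I$ and meets all requirements that concern only $I$. A *solution* is a partial solution on $[k]$.

Arrival order is determined by colours and abscissae. Hence the matches ending in the current block are the disjoint union of the solution sets of a fixed finite family of queries. For each query, it suffices to list, after a new point $p$ is inserted, the solutions that assign $p$ to variable $k$.

Fix a tie-free $\sigma\in\Sigma$. Let $m$ be the number of points inserted so far in the phase. Let $Z^*$ be the number of occurrences of $\sigma$ among points of a single colour. Each such occurrence is a match that has already been completed.

### 4.2 A hierarchy of grids

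Give each point $p$ the ordinate $(\mathrm{val}(p),x(p))$, ordered lexicographically.

**Definition 9 (Grid).** A *grid* is a finite set of vertical and horizontal cuts. With every horizontal cut $(v,\cdot)$, it must contain the two *borders* $(v,0)$ and $(v,2w+1)$. Its rows and columns are called *strips*. A *cell* is the set of points in the intersection of a row and a column, provided that this set is nonempty. Two cells are *aligned* if they lie in a common strip. ◀

If two different rows contain the same value, the borders ensure that both contain only that value. This gives the following homogeneity property.

> **(H)** If two cells are not aligned, all pairs of points, one from each, compare in the same way, both in abscissa and in value.

We maintain grids on levels $0,1,2,\dots$, each a subset of the one below. The *weight* of a strip is one plus its number of cells. The *load* of a strip on level $j\ge1$ is the total weight of the parallel strips of level $j-1$ inside it. The strip is *overloaded* if its load exceeds $d_j=16^j$. Strips are split much as the nodes of a B-tree are.

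> **Algorithm 1: Inserting a point $p$.**
>
> 1. Add to level 0 the vertical cut $x(p)+\frac12$, the horizontal cut $(\mathrm{val}(p),x(p)+\frac12)$, and its borders. Add $p$.
> 2. While some strip is overloaded, choose one on the highest such level $j$ and *split* it. To do so, copy to level $j$ a cut of level $j-1$ that leaves load at least $d_j/4$ on each side. If the cut is horizontal, also copy its borders.

Every strip of level 0 holds at most one point. We store the levels up to $h$, the lowest level without cuts.

**Lemma 10.** *Algorithm 1 terminates, and loads on level $j$ never exceed $2d_j$. Moreover,*
$$\sum_j N_j\,d_j^{\,k+1/2}=O(m+Z^*),$$
*and the hierarchy can be maintained within the same total time.*

*Proof.* See Appendix A.1. ∎

### 4.3 The match circuit

Fix a query.

**Definition 11 (Items and rules).** A *placement* on level $j$ is a map $g$ from a nonempty $I\subseteq[k]$ to cells of level $j$. Join two variables when their cells are aligned. The *components* of $g$ are its restrictions to the connected components of this graph. An *item* is a placement with one component.

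For $j<h$, let $g^\uparrow$ replace each cell by the cell of level $j+1$ that contains it. We call $g$ a *rule* if $g^\uparrow$ is an item and all requirements between different components of $g$ hold. The latter condition is well defined by (H). ◀

An item $f$ on $I$ determines two sets.

- $\mathrm{In}(f)$ consists of the partial solutions on $I$ that put each $i$ in the cell $f(i)$.
- $\mathrm{Out}(f)$ consists of the partial solutions on $[k]\setminus I$ that avoid all rows and columns of the cells of $f$, and that meet all requirements towards the variables $i\in I$ when these are placed in $f(i)$.

On level 0, $\mathrm{In}(f)$ is a singleton if $|I|=1$ and the colour is right, and is empty otherwise. On level $h$, $\mathrm{Out}(f)$ holds just the empty assignment if $I=[k]$, and is empty otherwise. The other sets satisfy inside–outside recurrences, as in parsing.

**Lemma 12.** *For items $f$ above level 0 in (1), and below level $h$ in (2),*
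$$\mathrm{In}(f)=\bigsqcup_{g:\ g^\uparrow=f}\ \prod_{c}\mathrm{In}(c),\tag{1}$$
$$\mathrm{Out}(f)=\bigsqcup_{g:\ f\text{ is a component of }g}\mathrm{Out}(g^\uparrow)\times\prod_{c\ne f}\mathrm{In}(c).\tag{2}$$
*Here $g$ ranges over rules and $c$ over the components of $g$. The unions are disjoint.*

*Proof.* See Appendix A.2. ∎

Let $p$ be a new point, and let $f_p$ be the level-0 item $k\mapsto\{p\}$. The solutions that assign $p$ to $k$ are given by $\mathrm{Out}(f_p)$. Unfolding the recurrences for each solution would take time proportional to $h$. We remove this factor by caching the sets of level $j$ that have at most $(j+1)^2$ elements.

**Lemma 13.** *The set $\mathrm{Out}(f_p)$ can be listed after each insertion of a new point $p$. The total time is $O(\sum_jN_jd_j^{\,k+1/2})$, plus $O(1)$ per tuple listed.*

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 8.* By Lemmas 10 and 13, a phase costs $O(m+Z^*)$, plus $O(1)$ per reported match. Every block takes part in at most two phases. Over the first $n$ events, the numbers $m$ therefore sum to at most $2n$, and the numbers $Z^*$ to at most $2Z_n$. ∎

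The update work is charged to earlier matches, so this guarantee is weaker than that of CORE. There is a reason for the difference. An algorithm whose updates were cheap regardless of the matches, and whose enumeration could be skipped or started at once, would quickly decide whether a permutation occurs ending at the last event. That problem is W[1]-hard ([7], as observed in [19]).

### 4.4 Trends

Call an iterated pattern *contractible* if, for some $k$, every accepted sequence longer than $k$ remains accepted after deleting a suitable entry other than its last. One example is a fixed number of turning points, compared in any way and joined by monotone runs of arbitrary length.

**Corollary 14.** *Over a linear order $(\mathcal U,<)$, a fixed contractible pattern can be evaluated online in time $O\big((n+\sum_M|M|^{O(1)})\log^2(2w)\big)$, where $M$ ranges over the matches within the first $n$ events.*

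*Proof.* See Appendix A.4. ∎

## 5 Lower Bounds

We use ETH in the following form. There is $\delta>0$ such that, for every sufficiently large fixed $\kappa$, no algorithm detects a $\kappa$-clique in an $N$-vertex graph in time $O(N^{\delta\kappa})$. Indeed, ETH excludes time $O(2^{\varepsilon\nu})$ for 3-colouring on $\nu$ vertices, for some $\varepsilon>0$ [15]. Dividing the vertices into $\kappa$ groups reduces that problem to $\kappa$-clique with $N\le\kappa3^{\lceil\nu/\kappa\rceil}$.

Throughout this section we replace $\mathcal M$ by a nonprincipal ultrapower over $\mathbb N$ [9]. Every relation on $\mathcal U$ extends to the ultrapower. By Łoś's theorem, each finite stream there agrees with some stream over $\mathcal U$ on any given finite set of relations. Algorithms therefore keep their correctness and running time. Whether the structure is unary or chainable does not change either. What we gain is *saturation*: every countable, finitely satisfiable set of formulas in finitely many of these relations is satisfied.

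A sequence of tuples is *indiscernible over* a finite set $C$ if the truth of an atomic formula or equality, applied to given coordinates of the tuples and given elements of $C$, depends only on the relative order of the tuples' indices. By Ramsey's theorem, every infinite sequence of tuples of equal length has an infinite indiscernible subsequence. This holds for any finite set of relations.

### 5.1 Two tools

The first lemma finds either a matching or an order in every structure that is not unary. A *literal* is an atomic formula or its negation.

**Lemma 15.** *Suppose that $\mathcal M$ is not unary. There are $r\ge2$, a literal $\phi(z^1,\dots,z^r)$ with parameters from a finite set $C$, and pairwise distinct elements $u_i^s\notin C$, for $i\in\mathbb N$ and $s\in[r]$, with the following properties. The tuples $(u_i^1,\dots,u_i^r)$ are indiscernible over $C$, and either*

- *$\phi(u^1_{i_1},\dots,u^r_{i_r})$ holds exactly when $i_1=\dots=i_r$; or*
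- *$r=2$, and $\phi(u^1_i,u^2_j)$ holds exactly when $i\le j$.*

*Proof.* See Appendix A.5. ∎

Under skip-till-any-match, a pattern cannot refer to a position in the stream. The second lemma nevertheless forces every match to begin with a prescribed prefix, whose events can then serve as constants.

**Lemma 16 (Pinning).** *Let $Y$ be a finite stream. Let $\mathcal D$ be a nonempty set of finite streams, disjoint from $Y$, in none of which the type of $Y$ occurs. There are a subsequence $G$ of $Y$ and a stream $D_0\in\mathcal D$ such that:*

1. *The type of $Y$ occurs in $GD_0$.*
2. *Let $T$ be a subsequence of a stream $PGD$ with $D\in\mathcal D$. If the type of $Y$ occurs in $T$ after its first $|P|$ entries, then $T$ begins with $PG$.*

*Proof.* Choose a shortest subsequence $G$ of $Y$ for which item 1 holds with some $D_0\in\mathcal D$. One exists because $Y$ itself qualifies, and it is nonempty by the assumption on $\mathcal D$.

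In item 2, the entries of $T$ after the first $|P|$ lie in $GD$. By the minimality of $G$, the occurrence uses all of $G$. The first $|P|$ entries of $T$ thus precede $G$, so they are exactly $P$. ∎

### 5.2 Sequence and iteration

**Theorem 17.** *Assume ETH, and let $\mathcal M$ be neither unary nor chainable. For every large $\kappa$, some sequence pattern of length $O(\kappa^2)$ has no algorithm with overhead $w^{\delta\kappa/2-1}$.*

*Proof.* See Appendix A.6. ∎

The two assumptions on $\mathcal M$ have separate roles. Because it is not unary, Lemma 15 provides enough structure to encode a graph. Because it is not chainable, the encodings omit some type, and Lemma 16 applies.

Over a chainable structure, an omitted type makes the stream too simple for a hard sequence pattern. Iteration can still follow many long paths through such a stream at once.

**Theorem 18.** *Assume ETH, and let $\mathcal M$ be chainable and not unary. For every large $\kappa$, some iterated pattern with one Kleene star and $\kappa+O(1)$ registers has no algorithm with overhead $w^{\delta\kappa/3-1}$.*

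*Proof.* See Appendix A.7. ∎

### 5.3 Summary

*Proof of Theorem 7.* Let $\mathcal M$ be unary, and compile the pattern into an SRT [1]. The truth of a condition depends only on the classes of the events involved, and on which registers are empty or hold the same event. All of this fits in the finite control. Allowing events to be skipped between marked events then gives a complex event automaton with unary predicates. For such an automaton and any window, CORE takes constant time per event and enumerates the matches without duplicates and with output-linear delay [8]. This proves item 1.

If $\mathcal M$ is chainable, use its linear order as a test. A sequence pattern becomes a set of tie-free orders. Either this set is empty and there is nothing to report, or Theorem 8 applies. The remaining statements are Theorems 17 and 18. ∎

## 6 Discussion and Conclusions

For skip-till-any-match patterns, and under ETH, we have determined which structures allow SRT to be evaluated independently of the window. There is no intermediate behaviour: if one polynomial in $w$ bounds the overhead of all sequence patterns over a structure, then all of them have linear algorithms. The same holds for iterated patterns.

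The benchmarks of [1] combine company names with price comparisons. That vocabulary belongs to the third class, so any general guarantee for it must also restrict the shape of the patterns. Classifying individual patterns remains open. The constants in Theorem 8 are large, and we make no claim about practical performance.

## A Appendix

### A.1 Proof of Lemma 10

**Loads.** A split affects only one strip of its level. To see this, suppose that a border of the copied cut is not in the interior of the row. Then one end of the row is a cut with the same value, so that border is already present.

The weight of a strip is at most its load, and on level 0 it is at most $2=2d_0$. Step 1 starts with no overloaded strip and raises each load by at most 4. A split on level $j$ raises loads only on level $j+1$, where no strip is overloaded at that moment. The pieces have total weight at most the load of the split strip, so the increase is at most $2d_j$. By induction, loads on level $j$ never exceed $2d_j$.

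Each substrip of a strip on level $j$ thus weighs at most $2d_{j-1}=d_j/8$. Hence the cut required in step 2 exists.

**Number of cuts.** On level $j\ge1$, consider the potential $\sum\max(0,\text{load}-d_j/2)$, summed over all strips. It starts at zero, and its increases total at most $2W_{j-1}+N_{j-1}$. The main cut of a split lowers it by at least $d_j/4$, and the borders do not raise it. A split adds at most three cuts. Therefore
$$N_0\le4m,\qquad N_{j}\le N_{j-1},\qquad N_j\le 24\,(W_{j-1}+N_{j-1})/d_j .\tag{3}$$
Since $W_{j-1}\le m$, only finitely many splits occur.

**Number of cells.** We use the following result [11, Theorem 2.2]. For each permutation $\sigma$ of length $k$ there are $C_1,C_2>0$ such that every $t\times t$ zero-one matrix with $a\ge C_1t$ ones contains at least $C_2a^{2k-1}/t^{2k-2}$ copies of $\sigma$. A copy consists of $k$ ones in distinct rows and columns, arranged as $\sigma$.

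Take a level with $N_j\ge1$, and merge all rows that share a value. Points of equal value are ordered vertically by abscissa. Reading their cells from left to right, each cell therefore starts a new row or a new column. Thus merging $t$ such rows loses at most $t-1$ cells, and at least $W_j-N_j$ cells remain.

One colour appears in at least half of the remaining cells. These cells form a matrix with at most $N_j+1$ rows and at most $N_j+1$ columns, in which different rows have different values. Choosing one point of that colour in each cell turns distinct copies of $\sigma$ into distinct occurrences counted by $Z^*$. Consequently,
$$W_j=O\big(N_j(1+\lambda_j)\big),\qquad \lambda_j=(Z^*/N_j)^{1/(2k-1)} .\tag{4}$$

**Summation.** Put $\Phi_j=N_jd_j^{\,k+1/2}$. If $N_j=0$, all later terms vanish. Otherwise (3) and (4) give $\Phi_{j+1}\le C_3(1+\lambda_j)\Phi_j/d_j$ for a constant $C_3$. Let $\varepsilon=1/(4C_3)$, and suppose that $\varepsilon d_j\ge1$.

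- If $\lambda_j\le\varepsilon d_j$, then $\Phi_{j+1}\le\Phi_j/2$.
- If $\lambda_j>\varepsilon d_j$, then $N_{j+1}\le N_j<Z^*(\varepsilon d_j)^{1-2k}$. Hence $\Phi_{j+1}=O(Z^*d_j^{\,3/2-k})=O(Z^*4^{-j})$, since $k\ge2$.

In both cases, $\Phi_{j+1}\le\Phi_j/2+O(Z^*4^{-j})$. On the constantly many initial levels, $\Phi_j=O(m)$. Summing gives $\sum_j\Phi_j=O(m+Z^*)$.

**Running time.** A strip stores its bounding cuts, its parent, its ordered substrips and its cells. A cell stores its row, its column, its parent, its subcells and one of its points. A split on level $j$ then takes time $O(d_j^2)$.

It remains to locate a point $p$ other than the first. Its horizontal predecessor is known: it is either the last point inserted, or the old point with abscissa $x(p)-1$. This gives its level-0 column in constant time.

Climb through the ancestors of that column. On each level $j\ge1$, scan the at most $2d_j$ cells of the column for one whose row contains $p$. Let $\ell\le h$ be the first level on which this succeeds. Descend from that row to level 0 by scanning substrips. The search takes time $O(d_\ell)$.

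The insertion creates a new cell on level $\ell-1$, to which we charge this time. For $j<h$, we have
$$W_j\le2d_j(N_j+1)\le4d_jN_j .\tag{5}$$
The total time is therefore $O(\sum_jN_jd_j^2)=O(\sum_j\Phi_j)$. ∎

### A.2 Proof of Lemma 12

For (1), take a tuple of $\mathrm{In}(f)$. Its cells one level below form a placement $g$ with $g^\uparrow=f$. Because the tuple is a partial solution, $g$ is a rule, and the restriction of the tuple to each component $c$ lies in $\mathrm{In}(c)$. Conversely, by (H), any tuples chosen from these sets combine into a tuple of $\mathrm{In}(f)$ whose placement is $g$. The tuple determines $g$, so the union is disjoint.

For (2), take $q\in\mathrm{Out}(f)$. Extend $f$ to a placement $\hat g$ of all of $[k]$, using the cells of $q$ on the same level. Then $f$ is a component of $\hat g$, and all requirements between components hold. Let $J$ be the variable set of the component of $\hat g^\uparrow$ that contains the variables of $f$. Let $g$ be the restriction of $\hat g$ to $J$.

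Aligned cells have aligned parents, so $g$ is a union of components of $\hat g$. It is therefore a rule with component $f$. The restriction of $q$ to any other component $c$ of $g$ lies in $\mathrm{In}(c)$. Its restriction to $[k]\setminus J$ avoids the strips of $g^\uparrow$, and lies in $\mathrm{Out}(g^\uparrow)$ by (H).

Conversely, combine tuples from the factors belonging to a rule $g$ with component $f$. Requirements between components of $g$ hold because $g$ is a rule. Those between $g$ and the other variables hold by the definition of $\mathrm{Out}(g^\uparrow)$. All the points avoid the strips of $f$, so the combination lies in $\mathrm{Out}(f)$. The construction above recovers $g$ from it, which proves disjointness. ∎

### A.3 Proof of Lemma 13

Regard the sets $\mathrm{In}(f)$ and $\mathrm{Out}(f)$ as *gates*. Each product in (1) or (2) is a *term*, owned by the gate on the left. A rule gives at most $k+1$ terms, each with at most $k$ factors. The circuit is acyclic: order the In gates by increasing level, followed by the Out gates by decreasing level. The *base gates* are the In gates of level 0 and the Out gates of level $h$.

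A term is *live* if all its factors are nonempty. Each gate records whether it is empty, its live terms, and the terms in which it is a factor.

**Size.** A cell of level $j$ is used by $O(d_j^{\,k-1})$ items and rules. To generate them, follow a spanning tree of the graph of $g^\uparrow$. Each further cell lies in one of two strips of level $j+1$, which leaves at most $4d_{j+1}$ choices. Requirements are checked on representative points.

We keep each item and rule in a balanced search tree at the cell of its least variable. A lookup on level $j$ takes time $O(j+1)$.

**Adding a point.** We create the items and rules that use a new cell. Existing items and rules remain, and existing gates can only grow. A term is inspected when it is created and whenever one of its factors becomes nonempty. This maintains liveness with at most $k+1$ inspections per term.

**Splitting a strip of level $j$.** We delete and rebuild:

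- the items and rules of level $j$ that use a cell of the strip;
- the rules of level $j-1$ that use one of its subcells.

These are $O(d_j^{\,k})$ objects. A surviving item has the same cells, lying in the same rows and columns, so *its gates keep their values*. We compute emptiness for the new In gates by (1), and then for the new Out gates by (2). This determines which new terms are live.

Before the top level is split, we put a new top level above it. This creates $O(1)$ objects and changes no value. We treat it as part of the split.

By (5), additions and splits on level $j$ create $O(N_jd_j^{\,k})$ objects in total. Since $(j+1)^4=O(d_j^{1/2})$, we can afford time $O((j+1)^4)$ for each object of level $j$.

**Caches.** Let $\theta_j=(j+1)^2$. A gate may hold a *cache* of its value, and a live term may be *armed*. Each gate also lists the armed terms in which it is a factor.

> **Algorithm 2: $\mathrm{List}(\gamma)$, for a nonempty gate $\gamma$ of level $j$.**
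>
> 1. If $\gamma$ is a base gate or has a cache, return a copy of its value.
> 2. For each live term of $\gamma$, arm the term, call List on its factors, and form the product. If there is only one factor, reuse its list without copying.
> 3. Concatenate the linked lists. If the result has at most $\theta_j$ tuples, cache a copy. Return the result.

When adding a point makes a term live, we *notify* its owner. A notified gate drops its cache, disarms every armed term in which it is a factor, and notifies the owners of those terms. During a split nobody is notified, and all newly created live terms are armed.

Unions are disjoint and armed terms are live. Hence *every notified gate has strictly grown*. Each notification is charged to a term that became live or to an earlier arming.

**Correctness of the caches.** Call a gate *guarded* if all terms reachable from it through live terms are armed. We claim that every cached gate is guarded and that its cache is correct. A call of List leaves its gate guarded, by induction on the recursion.

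Suppose that a point is added and that $\gamma$ is guarded. If $\gamma$ grows, then either it gains a live term, or a guarded factor of one of its armed terms grows. By induction along the circuit, $\gamma$ is notified. If $\gamma$ does not grow, then no gate reachable from it grows. No reachable gate gains a live term, and no reachable term is disarmed. So $\gamma$ stays guarded.

Now suppose that a strip is split and that a guarded gate $\gamma$ survives. Its value is unchanged. Unfolding (1) and (2) gives each of its tuples a unique derivation. The live terms reachable from $\gamma$ are exactly those in these derivations.

By the proof of Lemma 12, a derivation can be read off its tuple. On each level, place the points of the tuple in their cells. If $\gamma=\mathrm{Out}(f)$, then from the level of $f$ upwards, also place the variables of $f$ in the cells containing those of $f$. The rules of the derivation are restrictions of these placements to components of the placement one level higher.

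The split changes no cell outside the strip, and a component that avoids the strip afterwards was a component before. So a surviving term that occurs in a derivation after the split also occurred in it before, and is armed. New live terms are armed too. Thus $\gamma$ stays guarded, and the claim follows.

**Cost of listing.** Suppose that an outermost call returns $z$ tuples. Every tuple returned by an inner call contributes to at least one of them. The derivation of one output tuple involves:

- at most $k+1$ calls that end in step 1;
- at most $k$ products with more than one factor;
- at most $k+1$ calls on each level.

Copying in step 1 and forming products therefore cost $O(z)$ in total. Apart from writing caches, the remaining work is constant per call, once the work for a term is charged to a call on one of its factors.

Consider the calls on level $j$ that reach step 3. At most $(k+1)z/\theta_j$ of them return more than $\theta_j$ tuples. Since $\sum_j1/\theta_j$ converges, there are $O(z)$ such calls over all levels.

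Each of the other calls writes a cache, in time $O(\theta_j)$. A cache is dropped only when its gate grows, so a gate writes at most $\theta_j$ caches during its lifetime. This costs $O((j+1)^4)$ per gate, which is within the allowance above. ∎

### A.4 Proof of Corollary 14

Theorem 8 lists the matches of each length up to $k$. We obtain the longer ones by reverse search [3]. Keep the last $w$ events, as pairs of index and value, in a dynamic range tree. Updates take amortized time $O(\log^2(2w))$, and rectangle queries take that time plus the size of their output [21].

Take a match $M$ with $|M|\ge k$ that ends at the current event. Its events divide the window and the values into $O(|M|^2)$ rectangles. Whether adding an event gives another match depends only on its rectangle. We decide this by simulating the SRT, which has $|M|^{O(1)}$ configurations on such a sequence, and we query the successful rectangles.

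Keep an extension only if the added event is the earliest one, other than the last, whose deletion leaves a match. Then recurse on the extensions kept. By contractibility, every match $M'$ longer than $k$ is kept exactly once. It is generated at most $|M'|$ times. ∎

### A.5 Proof of Lemma 15

**A formula that depends on the indices.** Call two elements equivalent if exchanging them is an automorphism. This is an equivalence relation. If it had finitely many classes, $\mathcal M$ would be unary. So there are pairwise inequivalent elements $a_1,a_2,\dots$.

For $i<j$, choose a literal $\psi$ and a tuple $\bar b_{ij}$ of distinct elements, other than $a_i$ and $a_j$, such that $\psi(a_i,a_j,\bar b_{ij})$ holds and $\psi(a_j,a_i,\bar b_{ij})$ fails. By Ramsey's theorem, we may assume that $\psi$ is the same for all pairs. We may also assume that $\psi(a_l,a_{l'},\bar b_{ij})$ has one truth value for all $i<j<l<l'$.

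Put $(v_i^1,\dots,v_i^t)=(a_{2i},a_{2i+1},\bar b_{2i,2i+1})$. Pass to an indiscernible subsequence and renumber. Define the truth values
$$F(i_1,\dots,i_t)=\psi(v^1_{i_1},v^2_{i_2},v^3_{i_3},\dots),\qquad F'(i_1,\dots,i_t)=\psi(v^2_{i_2},v^1_{i_1},v^3_{i_3},\dots).$$
Then $F(1,\dots,1)\ne F'(1,\dots,1)$, whereas $F(2,3,1,\dots,1)=F'(3,2,1,\dots,1)$. So one of the two functions is not constant. Call it $F$.

By saturation, replace the sequence by one indexed by $\mathbb Q$ that satisfies the same atomic formulas and equalities. Since $F$ depends only on the relative order of its arguments, we may regard it as a function on $\mathbb R^t$.

**A minimal restriction.** A *restriction* of $F$ lets some arguments range over a bounded open interval $J$, and fixes the others outside $J$. Choose a nonconstant restriction with the fewest free arguments, say $r$. Its fixed values may be taken rational. A restriction with one free argument is constant, so $r\ge2$.

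If $r=2$, the restriction is $=$ or $\le$, up to negation and exchange of the arguments.

Let $r\ge3$, and take a point of $J^r$ whose coordinates are not all equal. Surround its distinct coordinate values by small disjoint intervals. Move the groups of equal coordinates within their intervals, one group at a time. Each move takes place within a restriction with fewer than $r$ free arguments, so it does not change $F$. Thus $F$ is locally constant off the diagonal of $J^r$.

For $r\ge3$, the complement of the diagonal is connected. So $F$ has one value off the diagonal, and it has the other value on the diagonal. Up to negation, the restriction says that all free arguments are equal.

**Distinctness.** Suppose that $v_i^s=v_j^{s'}$, where $s$ is free and $(s,i)\ne(s',j)$. Each tuple has distinct entries, so $i\ne j$. By indiscernibility, $v_{i'}^s=v_j^{s'}$ for every $i'$ on the same side of $j$ as $i$. Coordinate $s$ is then constant, so $F$ does not depend on its $s$-th argument. This contradicts the minimality of $r$.

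Let $C$ consist of the elements at the fixed arguments. Let the $u_i^s$ be the free coordinates along an increasing sequence of rationals in $J$. ∎

### A.6 Proof of Theorem 17

Apply Lemma 15. We say that $u_i^s$ has *sort* $s$ and *rank* $i$. Let $\mathcal D$ consist of all finite streams $D^1\cdots D^r$ in which $D^s$ contains only elements of sort $s$.

**An omitted type.** For each $s$, there is a finite stream $X_s$ whose type is realized by no stream of sort $s$. Otherwise every finite subset of $\mathcal U$ could be ordered so that its increasing sequences of each length $t$ have the type of $u_1^s,\dots,u_t^s$. By compactness, all of $\mathcal U$ could be ordered in this way, and $\mathcal M$ would be chainable.

If the type of some $X_s$ is not realized by the elements $u_i^{s'}$ at all, let $Y=X_s$. Otherwise, by indiscernibility, realize $X_1,\dots,X_r$ on disjoint sets of ranks, and let $Y$ be their concatenation. In an occurrence of this type in $D^1\cdots D^r$, the part $X_1$ must end after $D^1$. Then $X_2$ must end after $D^2$, and so on, which is impossible for $X_r$.

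In either case, the type of $Y$ occurs in no member of $\mathcal D$. Discard the finitely many ranks that meet $Y$. Lemma 16 gives $G$ and $D_0=D_0^1\cdots D_0^r$.

**Points for a graph.** Let $H$ be a simple graph on $[N]$. We define points by a horizontal and a vertical key. Keys are ordered lexicographically, with ties broken arbitrarily.

- For $\alpha\in[\kappa]$, $v\in[N]$ and $b\in\{0,\kappa+1\}$, there is a point with keys $(\alpha,v,b)$ and $(\alpha,-v,b)$.
- For distinct $\alpha,\beta\in[\kappa]$ and each ordered pair $(v,v')$ of adjacent vertices, there is a point with keys $(\alpha,v,\beta)$ and $(\beta,-v',\alpha)$.

The first entries of the keys are the horizontal and vertical *zones* of the point. A *selection* consists of points $p_\alpha,q_\alpha$ with zones $(\alpha,\alpha)$, and points $e_{\alpha\beta}$ with zones $(\alpha,\beta)$ for $\alpha\neq\beta$, ordered as follows.

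- In horizontal zone $\alpha$: first $p_\alpha$, then the $e_{\alpha\beta}$ by increasing $\beta$, then $q_\alpha$.
- In vertical zone $\beta$: first $p_\beta$, then the $e_{\alpha\beta}$ by increasing $\alpha$, then $q_\beta$.

A $\kappa$-clique gives a selection. Conversely, in a selection $p_\alpha$ precedes $q_\alpha$ in both orders, so both belong to one vertex $v_\alpha$. Then $e_{\alpha\beta}$ belongs to the pair $(v_\alpha,v_\beta)$. These vertices therefore form a clique.

**The stream.** List the points in vertical order, with $\kappa+1$ *separators* of sort 2 between and around the vertical zones. Append $\kappa+1$ separators of sort 1, and two separators of each sort $s\ge3$. Give the entries of this list the ranks $i_0+3,i_0+6,\dots$, where $i_0$ exceeds all ranks in $D_0$.

A point of rank $i$ is represented by $u_i^1,\dots,u_i^r$. A separator of sort $s$ and rank $i$ is represented by $u_i^s$. Define the following sequences.

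- $E^1$ lists the sort-1 elements of the points in horizontal order, with the sort-1 separators between and around the horizontal zones.
- $E^2$ lists the sort-2 elements of the points and the sort-2 separators by rank.
- $E^s$, for $s\ge3$, lists the sort-$s$ elements of the points by rank, between its two separators.
- $P$ lists the elements of $C$ that are not in $G$. For each separator $u_i^s$, it also lists all other elements of ranks $i-1,i,i+1$.

The stream is $PGD$, where $D=D_0^1E^1\cdots D_0^rE^r\in\mathcal D$. For fixed $\kappa$, its length is $n=O(N^2)$. We take $w=n$.

**The pattern.** An intended match consists of $P$, $G$, $D_0$, all separators, and all $r$ elements of each selected point. It has $O(\kappa^2)$ positions, whose roles depend neither on $H$ nor on the selection. Formulas may refer to elements of $P$ and $G$, and hence of $C$, through their positions. The pattern imposes three conditions.

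(a) The type of $Y$ occurs after the first $|P|$ positions.

(b) Let $z$ be the event at the position of a separator $u_i^s$. The truth values of $\phi(u_j^1,\dots,u_j^{s-1},z,u_j^{s+1},\dots,u_j^r)$, for $j=i-1,i,i+1$, are not all equal.

(c) Let $z^1,\dots,z^r$ be the events at the positions of one selected point, and let $y$ be the event at the position just before $z^2$. Then $\phi(z^1,z^2,z^3,\dots,z^r)\wedge\neg\phi(z^1,y,z^3,\dots,z^r)$.

In both cases of Lemma 15, an intended match satisfies these conditions.

Now take any match. By (a) and Lemma 16, it begins with $PG$, and its other events lie in $D$. The only element of $D$ with rank $i-1$, $i$ or $i+1$ is the separator $u_i^s$. By indiscernibility, every other element of $D$ fails (b). So all separators are matched correctly.

It follows that each $z^s$ is the sort-$s$ element of some point, and that the elements $z^1$ have the prescribed horizontal zones and order. Since $E^2$ is sorted by rank, condition (c) gives, in both cases of Lemma 15,
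$$\mathrm{rank}(y)<\mathrm{rank}(z^1)\le\mathrm{rank}(z^2).$$
These inequalities give the elements $z^1$ the prescribed vertical zones and order. Their points form a selection. Hence the stream has a match exactly when $H$ has a $\kappa$-clique.

**Simulation.** Suppose that the pattern has an algorithm with overhead $w^c$. Thin out the tuples of rank above $i_0$ so that they are also indiscernible for the tests of this algorithm, over the elements of $C$, $G$ and $D_0$. Then renumber them. All the properties used above are preserved. Every test on the stream can now be answered from sorts and ranks by a fixed finite table.

If $H$ has no $\kappa$-clique, the algorithm reports nothing and finishes within $C_4n^{c+1}$ steps, for a constant $C_4$. Simulate it for that many steps, and answer yes if it reports a match or fails to finish. This decides $\kappa$-clique in time $O(N^{2c+2})$, which contradicts ETH for $c=\delta\kappa/2-1$ and large $\kappa$. ∎

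### A.7 Proof of Theorem 18

**A definable order.** Let $\prec$ witness that $\mathcal M$ is chainable. As $\mathcal M$ is not unary, it is infinite, and some two streams of equal length have different types. Any two relative orders are connected by exchanges of entries that are adjacent in $\prec$. One such exchange must therefore change the truth of a literal.

Use the other entries as parameters $C$. By saturation, choose them so that the gap occupied by the two exchanged entries contains an infinite sequence $a_1\prec a_2\prec\cdots$. We obtain a literal $\phi$ over $C$ such that, for $i\ne j$, $\phi(a_i,a_j)$ holds exactly when $i<j$.

**An omitted type.** Let $\mathcal D$ consist of the finite streams of elements $a_i$ that are unions of 11 increasing subsequences. The relative order of such a stream is determined by assigning its positions and its values to these subsequences. So $\mathcal D$ realizes at most $11^{2t}$ types of length $t$. In contrast, $\mathcal M$ realizes at least $(t-|C|)!$ types of that length, by listing $C$ and then permuting elements $a_i$.

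The set $\mathcal D$ is closed under subsequences. Hence, for large $t$, some stream $Y$ of length $t$ has a type that occurs in no member of $\mathcal D$. Discard the $a_i$ that lie in $Y$, and obtain $G$ and $D_0$ from Lemma 16.

**The stream.** Let $H$ be a graph on $[N]$, and let $b_1,\dots,b_L$ be its pairs of distinct nonadjacent vertices. For each layer $l\in\{0,\dots,L+1\}$ and each vertex $v$, create a *record* with number $\nu=lN+v$. Its *kind* is:

- *first*, if $l=0$;
- *last*, if $l=L+1$;
- *hit*, if $1\le l\le L$ and $v\in b_l$;
- *free*, otherwise.

Use five disjoint bands of values: one for each kind, and an address band $A$. Six thresholds lie between and around the bands. A record $\nu$ of kind $\chi$ consists of five events, with values
$$(\chi,\nu+\tfrac13),\quad(A,\nu-\tfrac13),\quad(A,\nu+\tfrac13),\quad(A,\nu+N),\quad(\chi,\nu-\tfrac13).$$
These values are all distinct. Map them and the thresholds, preserving their order, to elements $a_i$ above those in $D_0$.

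Let $R$ list the records by number. It is a union of two increasing sequences for each kind and three for the addresses. Thus $D_0R\in\mathcal D$. Let $P$ list the thresholds and the elements of $C$ that are not in $G$. The stream is $PGD_0R$. Its length is $n=O(N^3)$, and we take $w=n$.

**The pattern.** The pattern first reads and stores $|P|+|G|+|D_0|$ events. It checks that the type of $Y$ occurs among them after the first $|P|$. The events $PGD_0$ pass this check. By Lemma 16, every match begins with $PG$, so the pattern can compare values and recognize bands. All later events of a match lie in $R$.

To *read a record of kind $\chi$*, the pattern reads five events. It requires the first and the fifth to lie in band $\chi$, with the fifth below the first. The only decreasing pairs in that band are the two ends of one record. So the five events form exactly one record.

The pattern reads $\kappa$ records of kind *first*, and stores their fourth events in registers $\rho_1,\dots,\rho_\kappa$. A *round* then does the following for $\alpha=1,\dots,\kappa$. It reads a record whose second and third events enclose the value in $\rho_\alpha$, and it overwrites $\rho_\alpha$ with the fourth event. A round thus moves each of the $\kappa$ chosen vertices to the next layer.

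Under the Kleene star, we place a round in which at most one record is *hit* and all others are *free*. This is a finite disjunction of concatenations. The pattern ends with a round in which all records are *last*.

A match follows $\kappa$ distinct vertices through all the layers, and no pair $b_l$ contains two of them. Conversely, every $\kappa$-clique, taken in increasing order, gives a match. So the stream has a match exactly when $H$ has a $\kappa$-clique.

The simulation of Appendix A.6 turns an algorithm with overhead $w^c$ into a test for $\kappa$-clique in time $O(N^{3c+3})$. This contradicts ETH for $c=\delta\kappa/3-1$ and large $\kappa$. ∎
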